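# A short proof of eventual stationarity for Markov decision models with exponentially representable discounting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carmon and Shwartz showed that a finite Markov decision process with an exponentially representable discount function has an optimal policy that is eventually stationary, and gave an algorithm that finds one. We prove both assertions at once, using a telescoping sum and one determinant. The proof lowers their bound on the number of iterations from $2S-1$ to $S$, the number of states, and this bound is sharp.

**Keywords:** Markov Decision Processes, General Discounting Function, Mixed Discounting, Eventually-Stationary Policies

## 1. INTRODUCTION

When a Markov decision process (MDP) is discounted at a constant rate, the future looks the same from every epoch, and a stationary policy is optimal. For other discount functions the best action may depend on the time. One then asks whether this dependence eventually stops, so that an optimal policy still has a finite description.

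Feinberg and Shwartz [6] proved that it does for finite sums of discounted criteria. Carmon and Shwartz [3] (see also [4]) extended the result to discount functions that are infinite sums of exponentials. The proof in [3] works through necessary conditions. It obtains an optimal Markov policy from a model with countably many states, shows by contradiction that this policy eventually avoids certain actions, and repeats the argument by induction on restricted models. It then compares the values of all pairs of remaining stationary policies to show that the restrictions stop.

We instead check directly that the output of the algorithm is optimal. It suffices to look at one state and one action at a time, and to compute the loss from using that action once. For an action that the algorithm discards, the loss is eventually positive. For an action that it keeps, a determinant shows that the loss is zero. No prior existence theorem is needed, and no unknown optimal policy has to be analyzed.

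Several ingredients come from earlier work. The conserving sets and thresholds are those of [6, 3]. The telescoping identity is the classical basis of policy improvement, often called the performance difference lemma [7]. The closest argument to ours is that of Bahmani et al. [1, Section 4.2], who combine this identity with a leading-term comparison for *finitely many* discount factors, using one iteration per factor. Rationality in the discount factor goes back to Blackwell [2], and counting roots to stop the iteration is the idea of [3, Lemma 2.5]. Our change is to count the roots for a single deviation rather than for a pair of stationary policies. This involves only one transition matrix and halves the degree. Analogous bounds for expansions around one discount factor appear in Miller and Veinott [8] and in Feinberg and He [5, Corollary 3.2].

The rest of this section fixes the model and states the theorem, and Section 2 proves it. The last two sections are complements and are not used in the proof. Section 3 identifies the property of the discount function that is responsible for existence, and Section 4 shows that $S$ iterations may be necessary.

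### 1.1 Markov Decision Processes

The model has a state space $\mathbf X$ with $S<\infty$ elements, finite nonempty action sets $\mathbf A(x)$, transition probabilities $p(y|x,a)$ and rewards $r(x,a)$. Policies may be randomized and depend on the history. For an absolutely summable discount function $f$, the value of a policy $\pi$ is

$$V(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty f(n)\,r(x_n,a_n).$$

A policy is *optimal* if it maximizes $V(x;\cdot)$ over all policies, for every $x$.

**Definition 1.1.** *A policy is $N$-stationary if it has the form $a_n=\pi(x_n,n)$, with $\pi(\cdot,n)=\pi(\cdot,N)$ for all $n\ge N$. It is stationary if it is $0$-stationary.*

**Definition 1.2** ([3])**.** *A function $f$ is exponentially representable (ER) if*

$$f(n)=\sum_{m=1}^\infty c_m\beta_m^n\quad(n\ge0),\qquad 1>\beta_1>\beta_2>\cdots>0,$$

*where the $c_m$ are real and the series converges absolutely at some $n=n_0$.*

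Zero terms may be deleted or appended freely, so we always list the terms so that no zero coefficient precedes a nonzero one.

Since $\sum_{n\ge n_0}\sum_m|c_m|\beta_m^n\le(1-\beta_1)^{-1}\sum_m|c_m|\beta_m^{n_0}$, an ER function is absolutely summable. Moreover, for every bounded sequence $(u_t)$ and every $n\ge0$,

$$\sum_{t=0}^\infty f(n+t)\,u_t=\sum_{m=1}^\infty c_m\beta_m^n\sum_{t=0}^\infty\beta_m^t u_t. \tag{1}$$

Indeed, the terms with $t\ge n_0$ form an absolutely convergent double series, and only finitely many values of $t$ remain.

We use two textbook facts about finite MDPs [9, Chapter 4 and Section 6.2].

**(F1)** Over a finite horizon, with time-dependent rewards and a terminal reward, backward induction gives a deterministic Markov policy that is optimal among all policies, from every state.

**(F2)** With reward $\rho$ and a constant discount factor $\beta\in(0,1)$, the optimal value is the unique solution of $v(x)=\max_a\{\rho(x,a)+\beta\sum_yp(y|x,a)v(y)\}$. A stationary policy that attains the maximum in every state has value $v$.

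### 1.2 The main result

**Theorem 1.3.** *Every finite MDP with an ER discount function has an $N$-stationary optimal policy for some $N<\infty$. Algorithm 2.3 returns such a policy, and needs at most $S$ iterations.*

This is Theorem 1.5 of [3], with a smaller bound on the number of iterations.

## 2. OPTIMAL POLICIES

We first recall the quantities that the algorithm of [3] computes. Let

$$V_m(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty\beta_m^n c_m\,r(x_n,a_n).$$

Start with $\mathbf A_1=\mathbf A$ and $N_0=0$. Given action sets $\mathbf A_k$, let $V_m^{\mathbf A_k}(x)$ and $V_m^{-,\mathbf A_k}(x)$ be the supremum and infimum of $V_m(x;\pi)$ over the policies that use only these actions. For $a\in\mathbf A_k(x)$ put

$$g_k(x,a)=V_k^{\mathbf A_k}(x)-c_kr(x,a)-\beta_k\sum_yp(y|x,a)V_k^{\mathbf A_k}(y).$$

By (F2), $g_k\ge0$ and the *conserving sets*

$$\Gamma_k(x)=\mathbf A_{k+1}(x)=\{a\in\mathbf A_k(x):g_k(x,a)=0\}$$

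are nonempty. If iteration $k$ discards no action, set $N_k=N_{k-1}$. Otherwise let $\varepsilon_k$ be the least positive value of $g_k$, and let $N_k$ be the least $n\ge N_{k-1}$ for which

$$\varepsilon_k>\sum_{m>k}\Big(\frac{\beta_m}{\beta_k}\Big)^n\Delta_{k,m},\qquad\text{where }\ \Delta_{k,m}=\max_x\big(V_m^{\mathbf A_k}(x)-V_m^{-,\mathbf A_k}(x)\big). \tag{2}$$

As $\Delta_{k,m}\le2|c_m|\max|r|/(1-\beta_1)$, the sum is finite at $n=n_0$, and it decreases to zero by dominated convergence. So $N_k$ is finite and (2) holds for all $n\ge N_k$.

Now fix any stationary policy $\psi$, and define

$$W_n(x)=\mathbb E_x^\psi\sum_{t=0}^\infty f(n+t)\,r(x_t,a_t),$$

$$D_n(x,a)=W_n(x)-f(n)r(x,a)-\sum_yp(y|x,a)W_{n+1}(y).$$

Thus $D_n(x,a)$ is the loss from deviating from $\psi$ just once, by using $a$ in state $x$ at time $n$. In particular $D_n(x,\psi(x))=0$.

**Lemma 2.1.** *Let $f$ be absolutely summable. For every policy $\pi$ and every $N\ge0$,*

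$$V(x;\pi)=\mathbb E_x^\pi\Big[\sum_{n<N}f(n)r(x_n,a_n)+W_N(x_N)\Big]-\sum_{n\ge N}\mathbb E_x^\pi D_n(x_n,a_n). \tag{3}$$

*If $D_n\ge0$ for all $n\ge N$, then the policy that maximizes the first expectation by backward induction, and follows $\psi$ from time $N$ on, is optimal.*

*Proof.* Conditioning on the history and the action at time $n$ gives

$$\mathbb E_x^\pi\big[f(n)r(x_n,a_n)\big]=\mathbb E_x^\pi\big[W_n(x_n)-W_{n+1}(x_{n+1})-D_n(x_n,a_n)\big].$$

Sum over $n\ge N$ and use $W_n\to0$ to get (3). Under the hypothesis, the last sum in (3) is nonnegative for every policy. The policy described makes it zero, and maximizes the first expectation by (F1). □

Next consider the same loss under a constant discount factor $\beta\in(0,1)$. Let $P$ and $r_\psi$ be the transition matrix and reward vector of $\psi$, so that its value is $v_\beta=\sum_t\beta^tP^tr_\psi=(I-\beta P)^{-1}r_\psi$. For a fixed pair $(x,a)$, the loss is

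$$d(\beta)=v_\beta(x)-r(x,a)-\beta\sum_yp(y|x,a)v_\beta(y).$$

**Lemma 2.2.** *If $d$ has $S$ distinct zeros in $(0,1)$, then it vanishes identically.*

*Proof.* Let $e_x$ be the unit row vector at $x$, and set

$$q(\beta)=\det\begin{pmatrix}I-\beta P&r_\psi\\ e_x-\beta\,p(\cdot|x,a)&r(x,a)\end{pmatrix}.$$

This is a polynomial of degree at most $S$. It vanishes at $\beta=1$, where the first $S$ columns add up to zero. For $\beta\in(0,1)$, subtract from the last column the combination of the other columns with weights $v_\beta(y)$. The last column becomes $(0,\dots,0,-d(\beta))^{\mathsf T}$, so

$$q(\beta)=-d(\beta)\det(I-\beta P).$$

Hence $q$ has $S+1$ zeros and is the zero polynomial. Since $I-\beta P$ is invertible, $d\equiv0$. □

**Algorithm 2.3.**

1. Compute $\Gamma_k$ and $N_k$ for $k=1,\dots,K$. Stop at any $K$ such that all the sets $\Gamma_K(x)$ are singletons or $K\ge S$.
2. Choose any $N\ge N_K$, and any stationary $\psi$ with $\psi(x)\in\Gamma_K(x)$ for all $x$.
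3. Solve the $N$-step problem with rewards $f(n)r(x,a)$ and terminal reward $W_N$ by backward induction.
4. Return the policy that uses this solution before time $N$, and $\psi$ from time $N$ on.

By (1), the terminal reward equals $\sum_m\beta_m^NV_m(\cdot\,;\psi)$. Algorithm 2.6 of [3] is therefore a special case. It stops at singletons or at $K=2S+1$ (the bound proved there is $2S-1$), and its horizon is at least our $N_K$.

**Proof of Theorem 1.3.** Take $K$, $N$ and $\psi$ from the algorithm. Fix $x$, $a\in\mathbf A(x)$ and $n\ge N$. By Lemma 2.1 it suffices to show that $D_n(x,a)\ge0$.

Let $a\psi$ be the policy that, starting at $x$, uses $a$ once and then follows $\psi$. Apply (1) to $u_t=\mathbb E_x^\psi r(x_t,a_t)-\mathbb E_x^{a\psi}r(x_t,a_t)$. This gives

$$D_n(x,a)=\sum_{m=1}^\infty\beta_m^nd_m,\qquad\text{where }\ d_m=c_md(\beta_m)=V_m(x;\psi)-V_m(x;a\psi). \tag{4}$$

For $m\le K$ the policy $\psi$ chooses from $\Gamma_m$, so $c_mv_{\beta_m}=V_m(\cdot\,;\psi)=V_m^{\mathbf A_m}$ by (F2). Therefore

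$$d_m=g_m(x,a)\qquad\text{whenever }m\le K\text{ and }a\in\mathbf A_m(x). \tag{5}$$

*Suppose $a$ is discarded in iteration $k\le K$.* By (5), $d_m=0$ for $m<k$ and $d_k\ge\varepsilon_k$. Both $\psi$ and $a\psi$ use only actions from $\mathbf A_k$, so $|d_m|\le\Delta_{k,m}$ for $m>k$. Since $n\ge N_k$, (4) and (2) give

$$D_n(x,a)\ge\beta_k^n\varepsilon_k-\sum_{m>k}\beta_m^n\Delta_{k,m}>0.$$

*Suppose $a\in\Gamma_K(x)$.* If $a=\psi(x)$, then $D_n(x,a)=0$. Otherwise $K\ge S$, and (5) gives $d_1=\dots=d_S=0$. If $c_S=0$, all later coefficients vanish. If $c_S\ne0$, then $c_1,\dots,c_S$ are all nonzero, so $d$ vanishes at $\beta_1,\dots,\beta_S$, and $d\equiv0$ by Lemma 2.2. Either way every $d_m$ is zero, and $D_n(x,a)=0$. □

**Remark 2.4.** *The proof describes all optimal policies. By (3), a policy is optimal if and only if, from every initial state, it is optimal for the $N$-step problem of step 3 and satisfies $a_n\in\Gamma_K(x_n)$ almost surely for all $n\ge N$.*

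## 3. DISCOUNT FUNCTIONS WITH N-STATIONARY OPTIMAL POLICIES

If only existence is wanted, the conserving sets and the determinant can be dropped too, and the argument reaches beyond ER functions.

A *reward sequence* is a sequence $u_t=\mu Q^t\rho$, where $Q$ is a finite stochastic matrix, $\mu$ is a real row vector and $\rho$ is a real column vector. Such sequences are bounded, and they form a vector space (use block-diagonal matrices). The expected rewards of a stationary policy $\psi$ form a reward sequence. So do those of $a\psi$, as one sees by adding a starting state. Say that a real sequence *settles* if it is eventually nonnegative or eventually nonpositive.

**Theorem 3.1.** *Let $f$ be absolutely summable. Every finite MDP with discount function $f$ has an $N$-stationary optimal policy, for some $N$, if and only if $n\mapsto\sum_tf(n+t)u_t$ settles for every reward sequence $u$.*

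*Proof.* Assume these sequences settle. We choose $\psi$ in the manner of Blackwell [2], with $n\to\infty$ in place of $\beta\to1$. Write $W_n^\phi$ for the function $W_n$ of a stationary policy $\phi$, and let $F_n(\phi)=\sum_yW_n^\phi(y)$. There are finitely many stationary policies, and each difference $F_n(\phi)-F_n(\phi')$ settles. So one policy $\psi$ maximizes $F_n$ for all large $n$.

For this $\psi$, each sequence $D_n(x,a)$ settles. Suppose it is eventually nonpositive, and let $\phi$ agree with $\psi$ except that $\phi(x)=a$. Identity (3), with $N=0$ and discount function $f(n+\cdot)$, gives for large $n$

$$0\ge F_n(\phi)-F_n(\psi)=-\sum_y\sum_{t\ge0}\mathbb E_y^\phi D_{n+t}(x_t,a_t)\ge-D_n(x,a).$$

The last step holds because every $D_{n+t}(x_t,a_t)$ is either zero or $D_{n+t}(x,a)\le0$, so we may keep only the term $y=x$, $t=0$. Thus in every case $D_n(x,a)\ge0$ for large $n$, and Lemma 2.1 applies.

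Conversely, let $u_t=\mu Q^t\rho$. Rescale so that the positive and negative parts $\mu^\pm$ of $\mu$ have mass at most one. Add three zero-reward states $s,z,o$ to the chain $Q$ with rewards $\rho$. State $o$ is absorbing, and $s$ moves to $s$ or $z$ with probability $1/2$ each. At $z$ there are two actions, which enter the chain according to $\mu^+$ and $\mu^-$ and send the missing mass to $o$.

Starting from $s$, the only decision is made at time $n\ge1$ with probability $2^{-n}$. The values of the two actions then differ by $\sum_tf(n+1+t)u_t$. If one action is optimal at all large times, this sequence settles. □

ER functions satisfy the condition, because the first nonzero term on the right of (1), if there is one, dominates for large $n$. Summable hyperbolic functions are not ER [3, Section 3], but they satisfy it as well.

**Example 3.2.** Let $f(n)=(1+\alpha n)^{-\gamma/\alpha}$ with $\gamma>\alpha>0$. Up to a positive constant, $f(n)$ equals $\int_0^\infty\lambda^{\gamma/\alpha-1}e^{-(1+\alpha n)\lambda}\,d\lambda$. Substituting $\beta=e^{-\alpha\lambda}$ gives $f(n)=\int_0^1\beta^nw(\beta)\,d\beta$ with $w>0$. Since $f$ is summable, Fubini's theorem yields

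$$\sum_tf(n+t)u_t=\int_0^1\beta^nU(\beta)w(\beta)\,d\beta,\qquad U(\beta)=\mu(I-\beta Q)^{-1}\rho,$$

with $Uw$ integrable. The rational function $U$ is either identically zero or has one strict sign on some interval $(b,1)$ with $0<b<1$. In the latter case divide by $b^n$. The integral over $(0,b)$ stays bounded, and the integral over $(b,1)$ tends to $+\infty$ or $-\infty$. So the sequence settles, and $N$-stationary optimal policies exist.

## 4. A MODEL THAT REQUIRES S ITERATIONS

Take $S\ge2$ and any ER function with all $c_m>0$. Define $b_0,\dots,b_{S-1}$ by

$$b(\beta)=\sum_{i=0}^{S-1}b_i\beta^i=\prod_{k=1}^{S-1}(\beta_k-\beta).$$

Let $\mathbf X=\{1,\dots,S\}$. Each state $i<S$ has one action, which pays $b_i$ and leads to $i+1$. In state $S$ one may stay and receive $0$, or use an action $a$ that pays $b_0$ and leads to state $1$.

Let $\psi$ be the policy that stays. For the pair $(S,a)$ we have $d(\beta)=-b(\beta)$, which vanishes at $\beta_1,\dots,\beta_{S-1}$. So for $k<S$ the vector $c_kv_{\beta_k}$ solves the equation in (F2), with every action attaining the maximum. The first $S-1$ iterations thus discard nothing, and an algorithm stopped there may select $\psi$. However, (4) gives

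$$D_n(S,a)=-\sum_{m\ge S}c_m\,b(\beta_m)\,\beta_m^n<0\qquad\text{for every }n.$$

A policy that eventually follows $\psi$ comes to rest in state $S$, and is then strictly improved by one more use of $a$. No such policy is optimal, so the bound $S$ in Algorithm 2.3 cannot be lowered.
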